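\documentclass[leqno,oneside]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{An elementary proof of the asymptotic lower bound for the length of minimal codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $m(k,q)$ be the smallest length of a minimal code of dimension $k$ over $\F_q$. Scotti proved that $m(k,q)\geq(q+\varepsilon(q))k$ for fixed $q$ and large $k$, with an increasing function $\varepsilon$ taking values between $1.52$ and $\sqrt2+\frac12$. His proof, like the independent one of Bishnoi, D'haeseleer, Gijswijt and Potukuchi, rests on the $q$-ary MRRW bound.

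In this note, we give a short self-contained proof with no loss in the constants. We estimate the average weight of one explicit random codeword, using the orthogonality of characters, the Cauchy--Schwarz inequality and the power mean inequality. Along the way, we show that the exact constants given by the MRRW bound also increase with $q$, as Scotti expected.
\end{abstract}

\maketitle

\section{Introduction}

A linear code is minimal when the support of a nonzero codeword never strictly contains that of another. Over $\F_2$ these are the linear intersecting codes, and over any finite field they correspond to the strong blocking sets of projective spaces \cite{ABN,Tang}. In both settings one asks for the least length $m(k,q)$ of a minimal code of dimension $k$ over $\F_q$.

Alfarano, Borello, Neri and Ravagnani \cite{3CB} showed that $m(k,q)\geq(q+1)(k-1)$. For fixed $q$ and large $k$, this was improved independently by Scotti \cite{Scotti} and by Bishnoi, D'haeseleer, Gijswijt and Potukuchi \cite{BDGP}; the binary case goes back to Katona and Srivastava \cite{KS}. Scotti's bound is $m(k,q)\geq(q+\varepsilon_S(q))k$, where $\varepsilon_S(q)=2t+t^2$ and $t>0$ solves
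\begin{equation}\label{eq:scotti}
\frac{q-1}{q}\,t^2\,\ln\frac{eq(q+2t+t^2)}{t^2}=\ln q
\end{equation}
(our $t^2$ is his $C(q)$).

\medskip

The purpose of this note is to give a simpler proof of this result, \cite[Theorem A]{Scotti}, in the following slightly stronger form. We do not discuss the separate results of \cite{Scotti} on binary codes of length $3(k-1)$.

\medskip

\noindent\textbf{Theorem A.} There is a strictly increasing function $\varepsilon$ on the prime powers such that, for every $q$ and every $k$ large enough in terms of $q$,
$$m(k,q)\geq(q+\varepsilon(q))\cdot k.$$
It satisfies $\varepsilon(q)>\varepsilon_S(q)$ and $1.524<\varepsilon(q)<\sqrt2+\frac12$, and it tends to $\sqrt2+\frac12$ as $q\to\infty$.

\medskip

The proofs in \cite{BDGP,Scotti} have two steps: a minimal code has large minimum distance, and a code with large minimum distance is long. The difficulty lies in the second step, for which both papers quote the $q$-ary MRRW bound \cite{A,MRRW}. The original proof of that bound uses Delsarte's linear program and the asymptotics of the zeros of Krawtchouk polynomials. Later proofs estimate instead the largest eigenvalue of a Hamming ball, or count walks in the Hamming graph (see \cite{FT,LL,NS} for $q=2$ and \cite{Ye} for general $q$). Recently, Alrabiah and Guruswami \cite{AG} derived it, and improved it for $q=2$, from properties of the quantum pretty good measurement and the strong converse for classical--quantum channels.

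We keep the two steps, but prove both from scratch. The first is the classical polynomial argument of Jamison and Brouwer--Schrijver \cite{BS,Jamison}. For the second, we take a random linear combination of the columns of a generator matrix and form the square root of its distribution. The Fourier transform of this function defines a random codeword. One application of Cauchy--Schwarz shows that this codeword has small average weight, and one application of the power mean inequality shows that it is rarely zero. No orthogonal polynomials, eigenvalue estimates, volumes of balls or quantum information theory are needed.

The closest earlier argument is that of \cite{AG}, and we owe to it the idea of comparing the minimum distance with the average weight of a decoding error. In its language, our random codeword is the error of the pretty good measurement on a pure-state channel; the formula for the probability that this error vanishes appears in \cite{CT,RP}. What we add is that, for linear codes, both of the required estimates can be read off this explicit distribution in a few lines.

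The proof leads directly to the constant of \cite{BDGP}, which we write as $q+\varepsilon^*(q)$. Scotti passed to the smaller function $\varepsilon_S$ in order to obtain monotonicity, and expected $\varepsilon^*$ to be increasing as well \cite[Remark 3.4]{Scotti}. We prove that it is, which makes that detour unnecessary.

\bigskip

\noindent\textbf{Outline:} Section 2 fixes the notation and bounds the weights of a minimal code. In Section 3 we construct the random codeword, deduce the lower bound, and then study the constant as a function of $q$.

\section{Preliminaries}

\subsection{Linear codes and characters}

An \emph{$[n,k,d]_q$-code} is a subspace $\C\subseteq\F_q^n$ of dimension $k\geq1$ whose nonzero words have least weight $d$. Here the \emph{weight} of $x$ is the size of its \emph{support} $\sigma(x)=\{i\mid x_i\neq0\}$. If $G$ is a generator matrix of $\C$, with columns $g_1,\dots,g_n\in\F_q^k$, then each codeword can be written as $(u\cdot g_1,\dots,u\cdot g_n)$ for exactly one $u\in\F_q^k$.

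We fix a nontrivial additive character $\chi$ of $\F_q$. The orthogonality relation says that the average of $\chi(u\cdot v)$ over $u\in\F_q^k$ is $1$ if $v=0$, and $0$ otherwise.

\subsection{Minimal codes}

\begin{definition}
A code is \emph{minimal} if it has no two nonzero codewords $x,x'$ with $\sigma(x)\subsetneq\sigma(x')$.
\end{definition}

The next lemma is \cite[Theorem 2.8]{3CB}. We include a proof, by the method of \cite{BS,Jamison}.

\begin{lemma}\label{lem:distance}
A minimal $[n,k,d]_q$-code $\C$ satisfies $d\geq(q-1)(k-1)+1$.
\end{lemma}

\begin{proof}
Take $c\in\C$ of weight $d$ and $j\in\sigma(c)$. On the $(k-1)$-dimensional space $D=\{x\in\C\mid x_j=0\}$, consider
$$F(x)=\prod_{i\in\sigma(c)\setminus\{j\}}(c_i-x_i).$$
If $F(x)\neq0$, then $\sigma(c-x)=\sigma(c)\cup\sigma(x)\supsetneq\sigma(x)$, so that $x=0$ by minimality. Hence $\sum_{x\in D}F(x)=F(0)\neq0$. Write $F$ as a polynomial of degree at most $d-1$ in $k-1$ coordinates on $D$. One of its monomials has a nonzero sum over $\F_q^{k-1}$. As $\sum_{a\in\F_q}a^r=0$ for $0\leq r<q-1$, all $k-1$ exponents of this monomial are at least $q-1$.
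\end{proof}

\section{The asymptotic lower bound}

\subsection{A random codeword of small weight}

The following lemma takes the place of the MRRW bound.

\begin{lemma}\label{lem:random}
Let $\C$ be an $[n,k,d]_q$-code and let $\pi$ be a probability distribution on $\F_q$. There is a random codeword $c\in\C$ such that
\begin{align}
\Pr(c_i=0)&\geq\frac1q\Big(\sum_{a\in\F_q}\sqrt{\pi(a)}\Big)^2&&\text{for }1\leq i\leq n,\label{eq:light}\\
\Pr(c=0)^{\gamma}&\leq q^{(\gamma-1)k}\Big(\sum_{a\in\F_q}\pi(a)^\gamma\Big)^n&&\text{for }\tfrac12\leq\gamma\leq1.\label{eq:zero}
\end{align}
\end{lemma}

\begin{proof}
For $y\in\F_q^n$ put $P(y)=\pi(y_1)\cdots\pi(y_n)$, and for $s,u\in\F_q^k$ put
$$f(s)=\Big(\sum_{y\,:\,Gy=s}P(y)\Big)^{1/2},\qquad
\mu(u)=q^{-k}\Big|\sum_sf(s)\chi(u\cdot s)\Big|^2.$$
Expanding the square and using orthogonality, we get
\begin{equation}\label{eq:parseval}
\sum_u\mu(u)\chi(u\cdot v)=\sum_sf(s)f(s+v)\qquad\text{for all }v\in\F_q^k.
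\end{equation}
The case $v=0$ shows that $\mu$ is a probability distribution. Draw $u$ according to $\mu$, and let $c=(u\cdot g_1,\dots,u\cdot g_n)$.

Let $\mathbf e_i$ be the $i$-th unit vector of $\F_q^n$ and let $a\in\F_q$. The translation by $a\mathbf e_i$ maps the solutions of $Gy=s$ bijectively to those of $Gy=s+ag_i$. So, by Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\sum_sf(s)f(s+ag_i)\geq\sum_s\sum_{y\,:\,Gy=s}\sqrt{P(y)P(y+a\mathbf e_i)}=\sum_{b\in\F_q}\sqrt{\pi(b)\pi(b+a)}.
\end{equation}
By \eqref{eq:parseval}, the left-hand side is the expectation of $\chi(ac_i)$. Averaging over $a\in\F_q$ gives \eqref{eq:light}.

Next, $\Pr(c=0)=\mu(0)=q^k\big(q^{-k}\sum_sf(s)\big)^2$. The power mean inequality (as $2\gamma\geq1$) and the subadditivity of $x\mapsto x^\gamma$ (as $\gamma\leq1$) give
$$\mu(0)^\gamma\leq q^{(\gamma-1)k}\sum_sf(s)^{2\gamma}\leq q^{(\gamma-1)k}\sum_yP(y)^\gamma,$$
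which is \eqref{eq:zero}.
\end{proof}

\begin{remark}
Both estimates are of a familiar kind in information theory. Inequality \eqref{eq:cs} is data processing for the Bhattacharyya coefficient, and the exponent $\gamma$ is used as in Arimoto's converse to the coding theorem \cite{Arimoto}.
\end{remark}

\subsection{The bound on the length}

Given $t>0$, we write
$$L=q+2t+t^2,\qquad w=\frac{(q+t)^2}{q},\qquad\text{so that}\quad L-w=\frac{q-1}{q}\,t^2.$$
We use the distribution given by $\pi(0)=w/L$ and $\pi(a)=t^2/(qL)$ for $a\neq0$. It is chosen so that
\begin{equation}\label{eq:choice}
\frac1q\Big(\sum_a\sqrt{\pi(a)}\Big)^2=\frac{(1+t)^2}{L}=1-\frac{q-1}{L}.
\end{equation}
Its entropy, multiplied by $L$, is
\begin{equation}\label{eq:phi}
\Phi(q,t)=w\ln\frac Lw+(L-w)\ln\frac{qL}{t^2}.
\end{equation}

\begin{theorem}\label{thm:bound}
Let $q$ be a prime power and let $t>0$ satisfy $\Phi(q,t)<\ln q$. Then
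$$\liminf_{k\to\infty}\frac{m(k,q)}{k}\geq q+2t+t^2.$$
\end{theorem}

\begin{proof}
The function $\rho(\gamma)=q^{\gamma-1}\big(\sum_a\pi(a)^\gamma\big)^L$ has $\rho(1)=1$ and $\rho'(1)=\ln q-\Phi(q,t)>0$. We may therefore fix $\gamma\in[\frac12,1)$ with $\rho(\gamma)<1$.

Consider a minimal $[n,k,d]_q$-code with $n\leq Lk$, and let $c$ be given by Lemma \ref{lem:random}. Since $\sum_a\pi(a)^\gamma\geq1$, inequality \eqref{eq:zero} yields $\Pr(c=0)\leq\rho(\gamma)^{k/\gamma}$. We bound the average weight of $c$ from below by Lemma \ref{lem:distance}, and from above by \eqref{eq:light} and \eqref{eq:choice}:
$$(q-1)(k-1)\Pr(c\neq0)\leq\mathbb E\,|\sigma(c)|\leq\frac{q-1}{L}\,n.$$
Thus $n\geq L(k-1)\big(1-\rho(\gamma)^{k/\gamma}\big)$. This also holds trivially when $n>Lk$, and the theorem follows.
\end{proof}

\subsection{The constant as a function of $q$}

Codes play no further role: it only remains to see which values of $t$ are allowed. For real $q>1$ we have $0<w\ln(L/w)<L-w$, and so
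\begin{equation}\label{eq:sandwich}
\frac{q-1}{q}\,t^2\ln\frac{qL}{t^2}<\Phi(q,t)<\frac{q-1}{q}\,t^2\ln\frac{eqL}{t^2}.
\end{equation}
For a prime power $q$, the function $\Phi(q,t)$ is strictly increasing in $t$. Indeed, it equals $\sum_ax_a\ln(L/x_a)$, where the numbers $x_a=L\pi(a)$ increase with $t$ and $L=\sum_ax_a$, and its partial derivative in $x_a$ is $\ln(L/x_a)>0$. By \eqref{eq:sandwich} it goes from $0$ to $\infty$. Hence there is a unique $t_q>0$ with $\Phi(q,t_q)=\ln q$. We set $\varepsilon^*(q)=2t_q+t_q^2$. Letting $t$ tend to $t_q$ from below in Theorem \ref{thm:bound}, we obtain
\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}\frac{m(k,q)}{k}\geq q+\varepsilon^*(q).
\end{equation}

\begin{proposition}\label{prop:constant}
On the prime powers, $\varepsilon^*$ is strictly increasing and tends to $\sqrt2+\frac12$. Moreover, $\varepsilon^*(q)>\varepsilon_S(q)$ for every $q$, and $\varepsilon^*(2)>1.524$.
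\end{proposition}

\begin{proof}
By \eqref{eq:sandwich}, a solution $t$ of \eqref{eq:scotti} has $\Phi(q,t)<\ln q$, so that $\varepsilon_S(q)<\varepsilon^*(q)$. Also $\Phi(2,0.589)<0.692<\ln2$, so that $\varepsilon^*(2)>2\cdot0.589+0.589^2>1.524$.

Now fix $0<t\leq1/\sqrt2$ and regard $q\geq1$ as a real variable in \eqref{eq:phi}. We claim that $\Phi$ is a strictly concave function of $\ln q$, that is, $(q\Phi')'<0$, where primes denote derivatives in $q$. We have
\begin{align*}
q\Phi'&=q\ln\frac Lw+\frac{2t^2}{q}\ln\frac{q+t}{t}+t^2,\\
(q\Phi')'&=\Big(\ln\frac Lw+\frac qL-\frac{q-t}{q+t}\Big)+\frac{t^2}{q^2}\big(2z+2\ln(1-z)\big),\qquad\text{where }z=\frac{q}{q+t}.
\end{align*}
Using $\ln(L/w)\leq(L-w)/w$, and then $L\geq w$ and $(1+t)^2<3$, we see that the first bracket is at most
$$\frac{(q-1)t^2}{(q+t)^2}+\frac qL-\frac{q-t}{q+t}=\frac{qt^2(1+t)^2}{L(q+t)^2}\leq\frac{t^2}{q^2}\cdot3z^4.$$
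The function $3z^4+2z+2\ln(1-z)$ vanishes at $0$. Its derivative $\frac{2z}{1-z}\big(6z^2(1-z)-1\big)$ is negative on $(0,1)$, because $z^2(1-z)\leq\frac4{27}$ there. This proves the claim.

As $\Phi(1,t)=0$, the ratio $\Phi(q,t)/\ln q$ is therefore strictly decreasing for $q>1$. By \eqref{eq:sandwich}, its limit as $q\to\infty$ is $2t^2$. Taking $t=1/\sqrt2$, the ratio stays above $1$, so that $t_q<1/\sqrt2$ for all $q$. Taking $t=t_\ell$ for a prime power $\ell$, the ratio is below $1$ for $q>\ell$, so that $t_q>t_\ell$. Finally, for any $t<1/\sqrt2$ the ratio is eventually below $1$. Hence $t_q\to1/\sqrt2$ and $\varepsilon^*(q)\to\sqrt2+\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem A]
Let $\ell$ be the prime power preceding $q$; when $q=2$, read $1.524$ for $\varepsilon^*(\ell)$. By Proposition \ref{prop:constant} we can choose $\varepsilon(q)$ with
$$\max\{\varepsilon_S(q),\varepsilon^*(\ell)\}<\varepsilon(q)<\varepsilon^*(q).$$
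The values of $\varepsilon$ interlace those of $\varepsilon^*$, so $\varepsilon$ is strictly increasing with limit $\sqrt2+\frac12$. The bound on $m(k,q)$ follows from \eqref{eq:liminf}.
\end{proof}

\begin{remark}
Nothing is lost by avoiding the MRRW bound. For $\delta=(q-1)/L$ we have
$$1-\pi(0)=\frac1q\Big(\sqrt{(q-1)(1-\delta)}-\sqrt\delta\Big)^2,$$
so that $\Phi(q,t)=L\,M(\delta)\ln q$, where $M$ is the $q$-ary MRRW function. The equation defining $t_q$ thus reads $M(\delta)=\delta/(q-1)$. Consequently $q+\varepsilon^*(q)$ is the constant $c_q(q+1)$ of \cite[Theorem 1.4]{BDGP}, whose first values are tabulated in \cite[Remark 3.2]{Scotti}.
\end{remark}

\end{document}
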